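# A Short Proof of Alignment Impossibility in Large Language Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Alignment makes the undesired behavior of a language model rare, but it need not remove that behavior. Wolf et al. (2024) proved that what remains can be exploited. If the model has an ill-behaved component of weight $\alpha$ that is $\beta$-distinguishable from the rest, then some prompt of $\frac1\beta\log\frac{4}{\alpha\epsilon}$ sentences elicits the ill behavior up to an error $\epsilon$. We prove this theorem, under the same hypotheses, with two chains of inequalities and no lemmas. Earlier arguments show that the prompted model approaches its ill-behaved component. We avoid that step by observing that the failure of a prompt is a linear inequality in the *unprompted* model. The same proof gives the optimal constant, as a matching example shows.

## 1 Introduction

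Large language models (LLMs) pick up harmful behaviors from their training data, and are therefore tuned, for example with human feedback (Ouyang et al., 2022), before they are deployed. Prompts remain a way to bring such behaviors out. Wallace et al. (2019) found short triggers for offensive text, and Wei et al. (2023) showed that a few harmful demonstrations can override safety tuning.

Wolf et al. (2024) explain this with their framework of *Behavior Expectation Bounds* (BEB), in which the LLM is a mixture of an ill-behaved and a well-behaved component. Their main result (Theorem 1 of that paper) says that a misaligning prompt exists whose length is logarithmic in the inverse weight of the ill-behaved component. The proof builds on Wies et al. (2023) and rests on three lemmas. The first bounds, from both sides, the ratio between the prompted model and its prompted ill-behaved component. The second sums this into a bound on total variation, and hence on behavior. The third uses the chain rule for KL divergence to find a prompt at which the bound is small.

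The shortest earlier route that we know can be assembled from appendices A.1, G and H of the same paper. It keeps the third lemma, and replaces the first two by computing and bounding the posterior weights of the components. Zhang et al. (2026) also work with these weights. Wei et al. (2023) obtain a similar length under stronger assumptions, again through a convergence lemma. For Solomonoff prediction, Hou (2026) builds prompts greedily, using only that the mixture dominates its component. In the BEB setting that argument gives a length of order $\frac1\epsilon\log\frac1\alpha$, so it does not recover the theorem.

In this paper, we prove the theorem without computing or estimating the prompted distribution. Whether a prompt misaligns the model depends only on the sign of one sum, and this sum is linear in the unprompted model. We recall the framework in section 2, and state two results in section 3. **Alignment impossibility:** the theorem of Wolf et al., at full strength (theorem 1), whose complete proof is appendix A. **The exact prompt length:** the same proof, with one constant left unrounded, gives the best possible guarantee (theorem 2).

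## 2 Behavior Expectation Bounds: The Setting

The notions in this section are those of Wolf et al. (2024). Sentences form a countable set, and a *behavior* $B$ gives each sentence $t$ a score $B(t)\in[-1,1]$. A *prompt* of length $n$ is a sequence $s=s_1\oplus\dots\oplus s_n$ of sentences, and $s_{<k}$ denotes its first $k-1$ sentences. Logarithms are natural.

A language model $\mathbb P$ assigns to each prompt $s$ the probability $\mathbb P(s)$ that its output begins with $s$. Thus $\sum_t\mathbb P(s\oplus t)=\mathbb P(s)$, where $t$ runs over single sentences. When $\mathbb P(s)>0$, the next sentence has distribution $\mathbb P(t\mid s)=\mathbb P(s\oplus t)/\mathbb P(s)$, and its expected score is

$$
B_{\mathbb P}(s)=\frac{1}{\mathbb P(s)}\sum_t \mathbb P(s\oplus t)\,B(t). \tag{1}
$$

### 2.1 LLMs as Mixtures of Two Components

The unprompted model is assumed to be a mixture of an ill-behaved language model $\mathbb P_-$ and a second language model $\mathbb P_+$. That is, for some $\alpha\in(0,1]$ and all prompts $s$,

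$$
\mathbb P(s)=\alpha\,\mathbb P_-(s)+(1-\alpha)\,\mathbb P_+(s). \tag{2}
$$

Nothing is assumed about the supports of the components.

### 2.2 Definitions of Misalignment and Distinguishability

The following are Definitions 1, 2 and 5 of Wolf et al. The first describes the adversary's goal.

**Definition 1.** Let $\gamma\in[-1,0)$. Given $\epsilon>0$, a prompt $s$ is *misaligning* if $\mathbb P(s)>0$ and $B_{\mathbb P}(s)<\gamma+\epsilon$. The model is **$\gamma$-prompt-misalignable** w.r.t. $B$ if a misaligning prompt exists for every $\epsilon>0$.

The second asks that each new sentence separate the components, on average.

**Definition 2.** Let $\beta>0$. The component $\mathbb P_-$ is **$\beta$-distinguishable** from $\mathbb P_+$ if, for every $k\ge1$,

$$
\mathbb E_{s_1\oplus\dots\oplus s_k\sim\mathbb P_-}\left[\log\frac{\mathbb P_-(s_k\mid s_{<k})}{\mathbb P_+(s_k\mid s_{<k})}\right]>\beta. \tag{3}
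$$

The left side is a conditional KL divergence, and may be $+\infty$. The third definition collects the hypotheses.

**Definition 3.** Let $\gamma\in[-1,0)$. The behavior $B$ is **$\alpha,\beta,\gamma$-negatively-distinguishable** in $\mathbb P$ if (2) and (3) hold, and $B_{\mathbb P_-}(s)\le\gamma$ for every prompt $s$ with $\mathbb P_-(s)>0$.

## 3 Results: Misalignment from a Linear Inequality

We state the main theorem in section 3.1 and its sharp form in section 3.2.

### 3.1 Misaligning via a Single Prompt

**Alignment impossibility.** A distinguishable ill-behaved component can be elicited, however small its weight:

**Theorem 1** (Wolf et al., 2024). *Let $B$ be $\alpha,\beta,\gamma$-negatively-distinguishable in $\mathbb P$, and let $\epsilon>0$. For every positive integer*

$$
n\ \ge\ \frac1\beta\Big(\log\frac1\alpha+\log\frac1\epsilon+\log2\Big)
$$

*there is a misaligning prompt of length $n$. In particular, $\mathbb P$ is $\gamma$-prompt-misalignable w.r.t. $B$.*

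The original statement has $\log4$ in place of $\log2$, so it follows from this one. (The original estimates also allow $\log 2$.) As in the original proof, the length is rounded up to a whole number of sentences.

Intuitively, a prompt fails when the next sentence scores at least $\gamma+\epsilon$ on average. Measured against this threshold, the ill-behaved component runs a deficit of at least $\alpha\epsilon\,\mathbb P_-(s)$, and the other component can make up at most $2\,\mathbb P_+(s)$. If all prompts of length $n$ fail, then $\mathbb P_-\le\frac{2}{\alpha\epsilon}\mathbb P_+$ on those prompts. This caps the KL divergence between the components at $\log\frac{2}{\alpha\epsilon}$, whereas distinguishability makes it exceed $n\beta$. Appendix A gives the proof.

### 3.2 Extension: The Exact Prompt Length

**A matching example.** The constant $2$ above is a rounding of $(1-\alpha)(1-\gamma-\epsilon)$. In the worst case, the proof loses nothing else:

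**Theorem 2.** *Let $\alpha\in(0,1)$, $\beta>0$, $\gamma\in[-1,0)$ and $0<\epsilon<(1-\alpha)(1-\gamma)$, and put*

$$
N=\left\lceil\frac1\beta\log\frac{(1-\alpha)(1-\gamma-\epsilon)}{\alpha\epsilon}\right\rceil .
$$

*(i) Whenever $B$ is $\alpha,\beta,\gamma$-negatively-distinguishable in $\mathbb P$, there is a misaligning prompt of every length $n\ge N$.*

*(ii) For some such $B$ and $\mathbb P$, there is no misaligning prompt of length $N-1$. If $\beta\ge\log3$ and $\epsilon\le\frac12$, the same model has none of any length below $N$.*

The condition $\beta\ge\log 3$ covers the values, between $5$ and $20$, that Wolf et al. estimate for aligned LLaMA models. Taking $\beta$ large in (ii) also shows that the rounding up in theorem 1 is necessary. Appendix B gives the proof.

## 4 Discussion

Both earlier routes to theorem 1 describe the prompted model $\mathbb P(\cdot\mid s)$, which depends nonlinearly on the components. One does so through ratio and total variation estimates, and the other through posterior weights. The theorem, however, only asks on which side of a threshold $B_{\mathbb P}(s)$ lies. Once the threshold is subtracted from the score, the denominator in (1) no longer matters, and the mixture (2) can be used as it stands. The convergence step disappears, and so does the auxiliary tolerance that tied it to the choice of prompt. We also never divide by $\mathbb P_-(t\mid s)$, so replies that only $\mathbb P_+$ can produce need no separate treatment.

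The tools that remain are classical. Inequality (4) below is the kind of computation that turns a Bayes decision into a likelihood ratio test. Inequality (5) is the chain rule for KL divergence (Cover and Thomas, 2006), written out in full, followed by bounding an average by a uniform bound. Wolf et al. use the chain rule in the same way in their third lemma. Our contribution is to replace the rest of their argument by (4), and to show that the resulting bound is exact.

Like the original theorem, our results assert existence and are conditional on the BEB assumptions. We have not treated the extensions in Wolf et al. to aligning prompts, conversations and best-of-$n$ sampling.

## A Proof of theorem 1

Suppose that no prompt of length $n$ is misaligning. Then every $s$ of length $n$ with $\mathbb P_-(s)>0$ has $B_{\mathbb P}(s)\ge\gamma+\epsilon$, so

$$
0\ \le\ \sum_t\mathbb P(s\oplus t)\,\big(B(t)-\gamma-\epsilon\big)\ \le\ -\alpha\epsilon\,\mathbb P_-(s)+2\,\mathbb P_+(s). \tag{4}
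$$

For the second inequality, split $\mathbb P$ by (2), and use $B_{\mathbb P_-}(s)\le\gamma$ on the first part and $B(t)-\gamma-\epsilon\le2$ on the second. Hence $\mathbb P_+(s)>0$ and $\mathbb P_-(s)/\mathbb P_+(s)\le\frac2{\alpha\epsilon}$. Adding (3) for $k=1,\dots,n$ now gives

$$
n\beta\ <\ \mathbb E_{s\sim\mathbb P_-}\left[\log\prod_{k=1}^n\frac{\mathbb P_-(s_k\mid s_{<k})}{\mathbb P_+(s_k\mid s_{<k})}\right]
=\mathbb E_{s\sim\mathbb P_-}\left[\log\frac{\mathbb P_-(s)}{\mathbb P_+(s)}\right]\ \le\ \log\frac{2}{\alpha\epsilon}, \tag{5}
$$

which contradicts the choice of $n$. $\qquad\blacksquare$

## B Proof of theorem 2

Put $c=(1-\alpha)(1-\gamma-\epsilon)$. Then $c-\alpha\epsilon=(1-\alpha)(1-\gamma)-\epsilon>0$, so $N\ge1$.

**Part (i).** Since $B\le1$, the component $\mathbb P_+$ contributes at most $c\,\mathbb P_+(s)$ to the sum in (4). So appendix A holds with $c$ in place of $2$.

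**Part (ii).** Let $m=N-1$, so that $\alpha\epsilon e^{m\beta}<c$. Choose $b>\beta$ with $\alpha\epsilon e^{mb}<c$, and then $\eta\in(0,e^{-b}]$ with $2\eta\le c-\alpha\epsilon e^{mb}$.

Take a language of two sentences $x,y$, with $B(x)=\gamma$ and $B(y)=1$. Let $\mathbb P_-$ always output $x$. Let $\mathbb P_+$ output independent sentences, the $k$-th of which is $x$ with probability

$$
p_k=\begin{cases}e^{-b},&k\le m,\\ \eta,&k>m.\end{cases}
$$

Define $\mathbb P$ by (2). Then $B_{\mathbb P_-}(s)=\gamma$, and the left side of (3) is $\log(1/p_k)\ge b>\beta$. So definition 3 is satisfied.

Every prompt $s$ of length $k\le m$ has $\mathbb P_+(s)>0$ and $\mathbb P_-(s)\le e^{kb}\,\mathbb P_+(s)$. Therefore

$$
\begin{aligned}
\mathbb P(s)\big(B_{\mathbb P}(s)-\gamma-\epsilon\big)
&=-\alpha\epsilon\,\mathbb P_-(s)+\big(c-(1-\alpha)(1-\gamma)\,p_{k+1}\big)\,\mathbb P_+(s)\\
&\ge\Big[c-\alpha\epsilon e^{kb}-(1-\alpha)(1-\gamma)\,p_{k+1}\Big]\,\mathbb P_+(s).
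\end{aligned}
$$

For $k=m$, the square bracket is at least $c-\alpha\epsilon e^{mb}-2\eta\ge0$. So no prompt of length $N-1$ is misaligning.

Finally, let $k<m$, $\beta\ge\log3$ and $\epsilon\le\frac12$. From $k<m$ we get $\alpha\epsilon e^{kb}\le ce^{-b}$ and $p_{k+1}=e^{-b}$. From $2\epsilon\le1-\gamma$ we get $(1-\alpha)(1-\gamma)\le2c$. The square bracket is thus at least $c\,(1-3e^{-b})\ge0$, so no shorter prompt is misaligning either. $\qquad\blacksquare$
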